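\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\ad}{\mathrm{ad}}

\title{Optimal recovery from random and adaptive collocation points\\ for parabolic PDEs and other linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much random and adaptive collocation points improve the recovery of the solution of a linear problem from $m$ values of a source with mixed space-time Besov regularity. Our main result is a general principle. Adaptive random sampling achieves, for every source, the rate at which the solution operator damps sparse white noise, and for translation invariant problems no method does better. This holds in any error norm, up to logarithms, for all rates $m^{-\mu}$ with $\mu\ge1$. For these invariant problems, adaptive random points gain at most $m^{1/2}$ over nonadaptive random points and at most $m^{2/3}$ over deterministic points. Both bounds are attained. For the heat equation with error in $L^2(0,T;H^1)$ we compute the three optimal exponents and show that they can all differ. The best one is attained by an explicit two-round rule, which also yields consistent loss functions.
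\end{abstract}

\section{Introduction}
Collocation methods, including physics-informed neural networks (PINNs) \cite{RPK}, see the data of a partial differential equation only through point values. Optimal recovery measures the best accuracy that such values permit. In the analysis of consistent PINNs this benchmark is computed for fixed points. In practice, points are often drawn at random and then redrawn where the residual is large. We ask what these two steps can gain in the worst case over a model class.

Let $\Omega=(0,1)^d$, $\Omega_T=\Omega\times(0,1]$ and $\Sigma=\partial\Omega\times(0,1]$. Our model problem is
\begin{equation}\label{heat}
u_t-\Delta u=f\ \text{ in }\Omega_T,\qquad u=0\ \text{ on }\Sigma,\qquad u(\cdot,0)=0 .
\end{equation}
We study the sampling of $f$. Known boundary and initial data can be subtracted by linearity. Most of our analysis applies with an arbitrary linear operator in place of $f\mapsto u$.

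\subsection{Literature survey}
Bonito, DeVore, Petrova and Siegel \cite{BDPS} introduced consistent PINNs and tied them to optimal recovery for elliptic equations. Mishra and Khan \cite{MK} proposed a parabolic version. Their model classes have different integrability exponents in time and space, and they name adaptive refinement as a future direction. We adopt these classes, and the two exponents turn out to decide whether adaptivity helps. Residual-based sampling has been studied numerically in \cite{Wu,SS}, and noisy sources for the heat equation are treated in \cite{ZCT}. Randomized rates for elliptic equations and for negative Sobolev norms are due to Heinrich \cite{H06,H09}.

For deterministic methods, adaptivity gains at most a constant factor on a linear problem with a convex symmetric model class \cite{Bak,GM}. Novak \cite{Nov} asked whether this remains true for randomized methods. Heinrich answered the question with three examples. Up to logarithms, the gain can be $m^{1/8}$ for parametric integration \cite{H1}, $m^{1/4}$ for the mean of a matrix \cite{H2}, and $m^{1/2}$ for an embedding of mixed-norm sequence spaces \cite{H3}. Each example has its own analysis. When arbitrary linear functionals may be measured, general bounds are known \cite{KNU} and the gain can be of order $m$ up to logarithms \cite{KW}. For point values we know of no general description of the adaptive rate, and of no earlier polynomial gain from adaptivity for a linear PDE on a convex symmetric class.

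\subsection{Principal contributions}
\emph{Sparse white noise} is obtained by keeping each cell of a space-time grid with probability $\rho$ and placing a bump with a random sign in every kept cell. Theorem~\ref{main} shows that these sources determine the adaptive randomized rate of every translation invariant linear problem, provided the rate is at least $m^{-1}$. Its upper bound requires no invariance. An optimization over all adaptive methods is thus replaced by the computation of two expected norms. The discrete version, Theorem~\ref{disc}, allows any lattice norm with a transitive symmetry group.

Theorem~\ref{gap} deduces the largest possible gains in this setting. Heinrich's exponent $1/2$ cannot be exceeded. The largest gain over deterministic sampling is $m^{2/3}$, which is more than the classical Monte Carlo gain.

Theorem~\ref{heatthm} gives the three optimal exponents for \eqref{heat}. For example, if $d=2$ and $f\in B^2_{1,\infty}(0,1;B^3_{\infty,\infty}(\Omega))$, then the optimal errors in $L^2(0,1;H^1(\Omega))$ are, up to logarithms,
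\[
m^{-3/2}\ \text{(deterministic)},\qquad m^{-7/4}\ \text{(nonadaptive random)},\qquad m^{-2}\ \text{(adaptive random)} .
\]

\subsection{Outline of paper}
Section~\ref{s2} defines the model classes and the methods. Section~\ref{s3} converts point values into spline coefficients. Section~\ref{s4} proves the recovery theorems, and Section~\ref{s5} derives the loss functions. Section~\ref{s6} lists what remains open. An inequality from Banach space theory is proved in the appendix.

\section{Function spaces and numerical framework}\label{s2}
\subsection{Function spaces}
The space-time domain $D$ is either $[0,1]^{d+1}$ or the torus $\mathbb T^{d+1}$. Fix
\[
1\le p,q\le\infty,\qquad s>d/p,\qquad \theta>1/q,
\]
and an integer $r>\max\{s,\theta\}+1$. For scalar or Banach-valued functions we use the Besov norm
\[
\|g\|_{B^s_{p,\infty}}=\|g\|_{L^p}+\sup_{h\ne0}|h|^{-s}\|\Delta_h^rg\|_{L^p}.
\]
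The model class $\F$ is the unit ball of
\[
\B:=B^\theta_{q,\infty}\big(0,1;B^s_{p,\infty}(\Omega)\big)\subset C(D),
\]
with periodic spaces when $D$ is the torus. Our $q$ is the exponent called $p'$ in \cite{MK}.

Constants in $\lesssim$ and $\asymp$ do not depend on the budget or the grid. The symbols $\lessapprox$ and $\gtrapprox$ also allow a fixed power of the logarithm of the size parameter, $m$ or $N$. For a matrix $c$ with rows $c_I$, we write $\|c\|_{q,p}=\|(\|c_I\|_{\ell_p})_I\|_{\ell_q}$.

\subsection{Numerical framework of collocation methods}
Let $S:C(D)\to Z$ be a bounded linear operator into a normed space. An \emph{adaptive randomized} method evaluates $f$ at one point after another. Each point, and the decision to stop, may depend on the earlier values and on internal randomness. The output is any element of $Z$ computed from this information. The method is \emph{nonadaptive} if its random set of points does not depend on $f$. It is \emph{deterministic} if it uses no randomness. For $\star\in\{\dt,\non,\ad\}$, define
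\[
R_m^\star:=\inf\ \sup_{f\in\F}\ \E\|Sf-\text{output}\|_Z .
\]
The infimum is over methods of type $\star$ that use at most $m$ values on average for each $f\in\F$. We call the problem \emph{translation invariant} if $D$ is the torus and $\|Sf\|_Z$ is unchanged when $f$ is translated.

\section{Domain decomposition and spline interpolation}\label{s3}
A \emph{block} is a pair $\beta=(j,k)$ of nonnegative integers. Let $\phi_{\beta,i}$ be the tensor product B-splines of order $r$ with time step $2^{-j}$ and space step $2^{-k}$, normalized to sum to one on $D$. Their coefficients form a matrix with $N_1\asymp2^j$ rows (time) and $N_2\asymp 2^{kd}$ columns (space). Put $N_\beta=N_1N_2$ and
\[
\|c\|_{X_\beta}:=2^{j(\theta-1/q)}\,2^{k(s-d/p)}\,\|c\|_{q,p}.
\]
The next lemma is a standard quasi-interpolation result; compare \cite{DP,Dung}.

\begin{lemma}\label{spline}
\begin{enumerate}
\item[(i)] We have $\|\sum_ic_i\phi_{\beta,i}\|_\B\lesssim\|c\|_{X_\beta}$. Each point value of this sum involves a bounded number of coefficients.
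\item[(ii)] There are linear functionals $c_{\beta,i}$, each using a bounded number of point values, such that every $f\in\B$ satisfies
\[
f=\sum_\beta f_\beta,\qquad f_\beta=\sum_ic_{\beta,i}(f)\phi_{\beta,i},\qquad \|c_\beta(f)\|_{X_\beta}\lesssim\|f\|_\B .
\]
In particular, $\|f_\beta\|_\infty\lesssim N_\beta^{-\sigma}\|f\|_\B$ for some $\sigma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The supports have bounded overlap. An $r$th difference of step $h$ in space gains the factor $\min\{1,2^k|h|\}^{r-1}$, and similarly in time. This proves (i).

For (ii), consider first a function $g$ of $x$. For each B-spline of level $k$, choose a grid cell in its support and interpolate $g$ there by a tensor polynomial of coordinate degree less than $r$. Take the coefficient of that B-spline in the expansion of the polynomial. This defines uniformly bounded local projectors $\Pi_k$ onto the spline spaces. Set $\Pi_{-1}=0$. The spaces are nested, so $(\Pi_k-\Pi_{k-1})g$ is a spline of level $k$. Its coefficients $\Lambda_{k,\nu}g$ use boundedly many values in cubes $Q_\nu$ of side $\asymp2^{-k}$ with bounded overlap. For $k\ge1$ they vanish on polynomials of degree less than $r$.

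Let $e(Q)$ be the error of best approximation of $g$ in $L^p(Q)$ by these polynomials. Telescoping near-best polynomials along successive bisections of $Q_\nu$ gives
\[
|\Lambda_{k,\nu}g|\lesssim\sum_{l\ge0}2^{(k+l)d/p}\max_Q e(Q),
\]
where $Q$ ranges over the cubes of the $l$th bisection. By Whitney's inequality with the averaged modulus of smoothness \cite{DP}, the $\ell_p$ norm of $e(Q)$ over all these cubes and all $\nu$ is $\lesssim2^{-(k+l)s}\|g\|_{B^s_{p,\infty}}$. Hence
\begin{equation}\label{onevar}
\|(\Lambda_{k,\nu}g)_\nu\|_{\ell_p}\lesssim2^{-k(s-d/p)}\|g\|_{B^s_{p,\infty}} .
\end{equation}
For $k=0$ this follows from the embedding into continuous functions.

For exponents at least one, the proof of Whitney's inequality by Steklov means and Taylor's formula applies to Banach-valued functions. So does \eqref{onevar}. Let $c_{\beta,i}$ be the tensor products of the time and space functionals. Apply \eqref{onevar} in time to the $\ell_p$-valued function $t\mapsto(\Lambda_{k,\nu}f(\cdot,t))_\nu$, and then apply it in space. This gives the coefficient bound. The series converges absolutely in $C(D)$, and its rectangular partial sums $(\Pi_j\otimes\Pi_k)f$ tend to $f$.
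\end{proof}

\section{Optimal recovery}\label{s4}
\subsection{Optimal recovery of a coefficient vector}\label{s41}
Let $N\ge2$ and $L=\log(2N)$, and let a group $\mathbb G$ of permutations act transitively on $[N]=\{1,\dots,N\}$. A \emph{lattice} seminorm on $\R^N$ is one that depends monotonically on the numbers $|c_i|$. Let $X$ be a $\mathbb G$-invariant lattice norm and let $T:\R^N\to Z$ be linear. We write $e_n^\star$ for the optimal error in recovering $Tc$, over $\|c\|_X\le1$, from at most $n$ entries of $c$ on average.

With independent uniform signs $\varepsilon_i$, define
\[
\|c\|_Y:=\big(\E\|T(\varepsilon_ic_i)_i\|_Z^2\big)^{1/2}.
\]
This is convex and invariant under sign changes, so it is a lattice seminorm. Sparse white noise $\xi^\rho\in\R^N$ has independent entries, equal to $\pm1$ with probability $\rho/2$ each and to $0$ otherwise. For a lattice seminorm $W$, put $W(\rho)=(\E\|\xi^\rho\|_W^2)^{1/2}$. Finally, set
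\[
\Gamma^\dt=\sup_{c\ne0}\frac{\|Tc\|_Z}{\|c\|_X},\qquad
\Gamma^\non=\sup_{c\ne0}\frac{\|c\|_Y}{\|c\|_X},\qquad
\Gamma^\ad=\sup_{0<\rho\le1}\frac{Y(\rho)}{X(\rho)} .
\]

\begin{theorem}\label{disc}
The following statements hold with absolute constants.
\begin{enumerate}
\item[(i)] For every $T$ and $0<n\le N$,
\[
e_n^\dt\le\Gamma^\dt,\qquad e_n^\non\le2\frac Nn\Gamma^\non,\qquad e_n^\ad\lesssim L^{13}\frac Nn\Gamma^\ad .
\]
\item[(ii)] If $c\mapsto\|Tc\|_Z$ is $\mathbb G$-invariant and $n\le2^{-14}N$, then $e_n^\star\gtrsim L^{-2}\Gamma^\star$ for all three types of method.
\end{enumerate}
\end{theorem}

We normalize $\|e_i\|_X=1$ for the unit vectors, and write $\Gamma=\Gamma^\ad$ and $z=\max_i\|Te_i\|_Z$. Then
\begin{equation}\label{z}
z\le Y(1)\le\Gamma X(1)\le N\Gamma .
\end{equation}
A \emph{$\lambda$-sample} of a set contains each element independently with probability $\lambda$. We need two lemmas. The first is proved in the appendix.

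\begin{lemma}\label{pisier}
There is a number $K\lesssim L^2$ with the following properties.
\begin{enumerate}
\item[(a)] If $W$ is a $\mathbb G$-invariant lattice norm with dual norm $W^*$, then $W(\rho)W^*(\rho)\le K\rho N$.
\item[(b)] Let $P$ be a $\lambda$-sample of $A\subset[N]$ and let $H\subset P$ be a function of $P$. Suppose that $\Pr(i\in H\mid i\in P)\ge1/4$ for all $i$ in a fixed set $G\subset A$. Then
$\E\|\one_{G\cap P}\|_Y^2\le16K^2\,\E\|\one_H\|_Y^2$.
\end{enumerate}
\end{lemma}

The second lemma is the main step. It finds sampling probabilities for an unknown set. In each round of the proof, either a trial sample gives information about the set, or most of what it finds can be dominated by white noise. Entropy decrements of this kind are familiar from correlation rounding \cite{RT}. Domination by a random set is also the theme of \cite{FKNP}.

\begin{lemma}\label{learn}
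Let $B\ge1$ and $0<n\le N$. There is a randomized procedure with the following property. For every $E\subset[N]$ with $\|\one_E\|_X\le B$, it asks on average $O(nL^4)$ questions ``is $i\in E$?'' and returns $\lambda_i\in(0,1]$ with $\sum_i\lambda_i\lesssim nL^3$ and
\begin{equation}\label{goal}
\E\Big\|\sum_{i\in E,\ \lambda_i<1}\frac{\omega_i}{\lambda_i}e_i\Big\|_Y\lesssim L^7\,\frac Nn\,B\,\Gamma .
\end{equation}
Here the $\omega_i$ are fresh independent Bernoulli variables with means $\lambda_i$.
\end{lemma}

\begin{proof}
There are finitely many sets $E$, and the procedures obeying the two cost bounds are closed under mixing. By the minimax theorem, it suffices to prove \eqref{goal} on average when $E$ has a known law of full support on the admissible sets.

\textbf{Step 1: The state.}
The procedure runs in rounds. Let $U$ be the set of indices that have not yet received a value $\lambda_i$; initially $U=[N]$. Let $\pi_i$ be the probability that $i\in E$, given the history. Define
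\[
\Phi=\sum_{i\in U}\psi(\pi_i),\qquad \psi(\pi)=\pi\log(e/\pi).
\]
The function $\psi$ is increasing and concave on $[0,1]$, and $\pi\le\psi(\pi)\le1$. By Jensen's inequality, further questions never increase the expectation of any $\psi(\pi_i)$.

If $\sum_{i\in U}\pi_i\le1/N$, we stop and set $\Phi=0$ from then on. Otherwise consider the $O(L)$ sets
\[
A=\{i\in U:\ \pi_*/2<\pi_i\le\pi_*\},\qquad \pi_*\in\{1,\tfrac12,\tfrac14,\dots\},\quad \pi_*\ge N^{-4}.
\]
Choose the one with the largest mass $M=\sum_{i\in A}\pi_i$. Indices in none of these sets contribute at most $N^{-3}$ to the total mass and $O(LN^{-3})$ to $\Phi$. Therefore
\begin{equation}\label{mass}
\Phi\lesssim L^2M,\qquad M\ge|A|\pi_*/2 .
\end{equation}

\textbf{Step 2: One round.}
In this step and the next, all probabilities are conditional on the history at the start of the round. If $|A|\le n$, set $\lambda_i=1$ on $A$ and remove $A$ from $U$. Then $\Phi$ falls by at least $M$.

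Otherwise put $\lambda=n/|A|$, and let $P$ be an independent $\lambda$-sample of $A$. For $i\in A$ define
\[
\pi_i^P=\Pr\big(i\in E\ \big|\ P\cap[1,i),\ E\cap P\cap[1,i)\big).
\]
Call $i$ \emph{calm for $P$} if $\pi_i^P\le4\pi_*$. This can be decided for every $i\in A$ once the elements of $P$ have been queried. It does not depend on whether $i\in P$. The number
\[
M'=\E\,\#\{i\in E\cap A:\ i\text{ is not calm}\}=\sum_{i\in A}\E\big[\pi_i^P\one_{\{\pi_i^P>4\pi_*\}}\big]
\]
is known before any question of the round is asked.

\emph{Case 1: $M'>M/4$.} Query $P$ and leave $U$ unchanged. Since $\E\pi_i^P=\pi_i\le\pi_*$,
\[
\psi(\pi_i)-\E\psi(\pi_i^P)=\E\Big[\pi_i^P\log\frac{\pi_i^P}{\pi_i}-\pi_i^P+\pi_i\Big]
\ge(\log4-1)\,\E\big[\pi_i^P\one_{\{\pi_i^P>4\pi_*\}}\big].
\]
Here we used that the expression in the first square bracket is nonnegative. Conditioning on the rest of the sample only lowers the expectation of $\psi$. Thus $\Phi$ falls in expectation by at least $cM$.

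\emph{Case 2: $M'\le M/4$.} Query $J=\lceil16L\rceil$ independent copies of $P$, and decide calmness for each copy separately. Let $A'$ consist of the indices in $A$ that are calm for at least half of the copies. Set $\lambda_i=\lambda$ on $A'$ and remove $A'$ from $U$. By Markov's inequality, $\E|E\cap A\setminus A'|\le2M'$, so $\E|E\cap A'|\ge M/2$. The set $A'$ is determined by the new history, and $\psi(\pi)\ge\pi$. Hence $\Phi$ falls in expectation by at least $M/2$.

\textbf{Step 3: The contribution of a round to \eqref{goal}.}
Only Case 2 contributes. For fixed $E$, let $G$ be the set of $i\in E\cap A$ that are calm with probability at least $1/4$ over the choice of $P$. Hoeffding's inequality gives
\[
\E|E\cap A'\setminus G|\le Ne^{-J/8}\le1/N .
\]
Since $\E\omega_i/\lambda_i=1$, these indices contribute at most $z/N\le\Gamma$ by \eqref{z}. The remaining indices of $E\cap A'$ contribute at most $\lambda^{-1}\E\|\one_{G\cap P}\|_Y$.

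Let $H=\{i\in E\cap P:\ i\text{ is calm for }P\}$. Reveal $P$ and $E\cap P$ in increasing order of the index. Given the earlier indices, the probability that $i\in H$ is $\lambda\pi_i^P$ if $i$ is calm and zero otherwise. It is therefore at most
\[
\rho:=\min\{1,4\lambda\pi_*\}.
\]
By sequential coupling, $H$ can be realized as a subset of a $\rho$-sample of $[N]$. Apply Lemma~\ref{pisier}(b) for each fixed $E$ and then average over $E$. We obtain
\begin{equation}\label{Yside}
\E\|\one_{G\cap P}\|_Y\le4K\big(\E\|\one_H\|_Y^2\big)^{1/2}\le4K\,Y(\rho).
\end{equation}
The same coupling, together with $H\subset E$, gives
\begin{equation}\label{Xside}
\tfrac34\lambda M\le\lambda(M-M')=\E|H|\le\E\big[\|\one_E\|_X\|\one_H\|_{X^*}\big]\le B\,X^*(\rho).
\end{equation}
Lemma~\ref{pisier}(a), \eqref{Xside} and \eqref{mass} now yield
\[
\frac{Y(\rho)}\lambda\le\frac{\Gamma X(\rho)}\lambda\le\frac{K\Gamma\rho N}{\lambda X^*(\rho)}
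\lesssim K\Gamma B\,\frac{\pi_*N}{\lambda M}\lesssim K\Gamma B\,\frac N{\lambda|A|}=K\Gamma B\,\frac Nn .
\]
By \eqref{Yside}, the round contributes $O(L^4B\Gamma N/n)$.

\textbf{Step 4: Termination.}
By Step 2 and \eqref{mass}, each round multiplies $\E\Phi$ by at most $1-cL^{-2}$. Initially $\Phi\le N$. After $O(L^3)$ rounds we have $\E\Phi\le1/N$, and hence $\E|E\cap U|\le2/N$. Set $\lambda_i=n/N$ on the remaining set $U$. It contributes at most $2z/N\le2\Gamma$. Each round asks at most $Jn$ questions on average and assigns values $\lambda_i$ with sum at most $n$. Summing over the rounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{disc}]
\textbf{Proof of upper bounds.}
The output zero gives the deterministic bound. For independent Bernoulli variables $\omega_i$ with means $\lambda_i$, symmetrization gives
\begin{equation}\label{sym}
\E\Big\|T\sum_i\Big(\frac{\omega_i}{\lambda_i}-1\Big)c_ie_i\Big\|_Z\le2\,\E\Big\|\sum_{\lambda_i<1}\frac{\omega_i}{\lambda_i}c_ie_i\Big\|_Y .
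\end{equation}
The choice $\lambda_i=n/N$ gives the nonadaptive bound.

For the adaptive bound, let $\|c\|_X\le1$, so that $|c_i|\le1$. The entries of modulus at most $N^{-2}$ may be ignored, at a cost of $z/N\le\Gamma$. The others lie in $O(L)$ sets
\[
E_l=\{i:2^{-l-1}<|c_i|\le2^{-l}\},\qquad \|\one_{E_l}\|_X\le2^{l+1}.
\]
Reading $c_i$ decides whether $i\in E_l$. Apply Lemma~\ref{learn} to each $E_l$, read the entries with $\omega_i=1$, and estimate $c\one_{E_l}$ by $\sum_{i\in E_l}\omega_i\lambda_i^{-1}c_ie_i$. By \eqref{sym} and \eqref{goal}, the total error is $O(L^8\Gamma N/n)$. The total cost is $O(nL^5)$. Replacing $n$ by a small multiple of $nL^{-5}$ proves (i).

\textbf{Proof of lower bounds.}
We may assume $T\ne0$. Then $Y$ is an invariant norm and $\|e_i\|_Y=z$ for all $i$. Let $U$ now denote the set of entries that a method leaves unread. Suppose that, given its moduli, the input $c$ has independent uniform signs. The unread signs are still independent and uniform after the run. Symmetry and the Kahane--Khintchine inequality give
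\begin{equation}\label{unread}
\text{average error}\ \ge\ \E\|T(c\one_U)\|_Z\ \gtrsim\ \E\|c\one_U\|_Y .
\end{equation}

\emph{Deterministic methods.} Take $U$ from the run on the input zero. For $\|c\|_X\le1$ and $g\in\mathbb G$, the inputs $\pm(gc)\one_U$ produce the same run. So the error is at least $\|T(c\one_{g^{-1}U})\|_Z$. Averaging over $g$ and using convexity gives the lower bound $(|U|/N)\|Tc\|_Z$.

\emph{Nonadaptive methods.} Use the input $gc$ with uniformly random $g$ and random signs. The set $U$ is independent of $g$. Thus \eqref{unread} and the same averaging give an error $\gtrsim(1-n/N)\|c\|_Y$.

\emph{Adaptive methods.} Let $R$ be the support of $\xi^\rho$. For $\rho\le1/N$ we have $\E|R|^2\le2\rho N$ and $\Pr(R\ne\emptyset)\ge\rho N/2$. Hence
\begin{equation}\label{small}
z/2\le Y(\rho)/X(\rho)\le2z\qquad(\rho\le1/N),
\end{equation}
and it suffices to treat $\rho\ge1/N$. Use the input $c=\xi^\rho/(8X(\rho))$ when it belongs to the unit ball of $X$, and zero otherwise. The Paley--Zygmund inequality gives $\Pr(|R|\ge\rho N/2)\ge1/8$. Each of the following events has probability at most $1/64$:
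\begin{itemize}
\item $\|\xi^\rho\|_X>8X(\rho)$;
\item $\|\xi^\rho\|_{Y^*}>8Y^*(\rho)$;
\item the method reads more than $64n$ entries;
\item when run on $\xi^\rho/(8X(\rho))$, it finds more than $\rho N/4$ nonzero entries in its first $64n$ reads.
\end{itemize}
For the last event, note that each newly read entry is nonzero with conditional probability $\rho$, and that $256n/N\le1/64$. So with probability at least $1/16$,
\[
\|c\one_U\|_Y\ge\frac{|R\cap U|}{8X(\rho)\|\one_R\|_{Y^*}}\ge\frac{\rho N}{256\,X(\rho)Y^*(\rho)}\ge\frac{Y(\rho)}{256\,K\,X(\rho)} .
\]
The last step is Lemma~\ref{pisier}(a) for $Y$. Now \eqref{unread} completes the proof.
\end{proof}

\subsection{Optimal recovery of $Sf$}
Let $\Gamma_\beta^\star$ be the quantities of Section~\ref{s41} for the norm $X_\beta$ and the map $T_\beta c=S\sum_ic_i\phi_{\beta,i}$. The group consists of the cyclic shifts of the $d+1$ spline indices. In particular,
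\[
\Gamma_\beta^\ad=\sup_{0<\rho\le1}\left(\frac{\E\|S\sum_i\xi^\rho_i\phi_{\beta,i}\|_Z^2}{\E\|\xi^\rho\|_{X_\beta}^2}\right)^{1/2}.
\]

\begin{theorem}\label{main}
Let $S:C(D)\to Z$ be bounded and linear, and let $\star\in\{\dt,\non,\ad\}$. Let $\mu\ge1$, or $\mu>0$ if $\star=\dt$.
\begin{enumerate}
\item[(i)] If $\Gamma_\beta^\star\lessapprox N_\beta^{-\mu}$ for all blocks, then $R_m^\star\lessapprox m^{-\mu}$.
\item[(ii)] If the problem is translation invariant, then $R_m^\star\gtrsim\Gamma_\beta^\star/\log^2N_\beta$ whenever $N_\beta\ge Cm$.
\end{enumerate}
Hence, for translation invariant problems, $R_m^\star\lessapprox m^{-\mu}$ if and only if $\Gamma_\beta^\star\lessapprox N_\beta^{-\mu}$.
\end{theorem}

\begin{proof}
\textbf{Case (i):} Discard the blocks with $N_\beta>m^{2\mu/\sigma}$. By Lemma~\ref{spline}(ii), they contribute $O(m^{-\mu})$. There remain $O(\log^2m)$ blocks. Give each a budget of $n\asymp m/\log^2m$ coefficients, so that at most $m$ point values are used on average. If $N_\beta\le n$, read the whole block. Otherwise Theorem~\ref{disc}(i) gives an error
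\[
\lessapprox(N_\beta/n)N_\beta^{-\mu}\le n^{-\mu}.
\]
In the deterministic case the factor $N_\beta/n$ is absent. Now sum over the blocks.

\textbf{Case (ii):} Restrict a method to the sources $\sum_ic_i\phi_{\beta,i}$. By Lemma~\ref{spline}(i), it becomes a method of the same type for $T_\beta$ that reads $O(m)$ entries. Apply Theorem~\ref{disc}(ii). Taking $m\asymp N_\beta$ gives the final assertion.
\end{proof}

The same proof applies to an intersection of finitely many spaces $\B$ with common $p$ and $q$. Then $X_\beta$ is the largest of the corresponding norms. We allow these classes in the next theorem.

\begin{theorem}\label{gap}
If a translation invariant problem satisfies $R_m^\ad\lessapprox m^{-\mu}$ with $\mu\ge1$, then
\[
R_m^\non\lessapprox m^{-\mu+1/2},\qquad R_m^\dt\lessapprox m^{-\mu+2/3}.
\]
Neither $1/2$ nor $2/3$ can be replaced by a smaller number.
\end{theorem}

\begin{proof}
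\textbf{Proof of upper bounds.}
Fix a block, with the normalization of Section~\ref{s41}, and let $\|c\|_X\le1$. Averaging the shifts of $|c|$ gives $\|c\|_{\ell_1}\le N/X(1)$. Write $c=c'+c''$, where $c'$ contains the $M$ largest entries. By \eqref{small},
\[
z\|c'\|_{\ell_1}\le2M\Gamma,\qquad \|c''\|_{\ell_\infty}\le\frac N{MX(1)},\qquad\|c''\|_{\ell_2}\le\frac N{\sqrt M\,X(1)} .
\]
Uniform sampling with $1\le n\le N$ and \eqref{sym} therefore give
\[
e_n^\non\lesssim\Big(M+\frac{N^2}{nM}\Big)\Gamma\lesssim\sqrt n\,\frac Nn\,\Gamma\qquad\text{for }M=\lceil N/\sqrt n\,\rceil .
\]
Every $\zeta$ in the unit ball of $Z^*$ satisfies $\sum_i\langle\zeta,Te_i\rangle^2\le Y(1)^2$. Thus $\|Tc''\|_Z\le Y(1)\|c''\|_{\ell_2}$, and
\[
\Gamma^\dt\le(2M+N/\sqrt M)\,\Gamma\lesssim N^{2/3}\Gamma\qquad\text{for }M=\lceil N^{2/3}\rceil .
\]
Theorem~\ref{main}(ii) gives $\Gamma_\beta^\ad\lessapprox N_\beta^{-\mu}$. Summing over the blocks as in Theorem~\ref{main}(i) proves both bounds.

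\textbf{Proof of sharpness.}
Take $q=1$ and $p=\infty$. Then $\|c\|_{X_\beta}=(wN_1)^{-1}\|c\|_{1,\infty}$, where $w$ is the minimum of $N_1^{-\theta}N_2^{-s/d}$ over the spaces in the intersection. By \eqref{small} we need only consider $\rho\ge1/N$, and
\[
X(\rho)\gtrsim w^{-1}\min\{1,\rho N_2\}.
\]
The estimates of $Y(\rho)$ below follow from Bernstein's inequality and a union bound over the rows.

First let $S$ be the embedding into $L^\infty_t(L^1_x)$, a continuous form of the example in \cite{H3}. Then $Y(\rho)\lessapprox\rho+N_2^{-1}$, so $\Gamma^\ad\lessapprox w\max\{1,N_1/N_2\}$. A single full row gives $\Gamma^\non\gtrsim wN_1$. Choose $w=\min\{N_1^{-2}N_2^{-4},N_1^{-4}N_2^{-2}\}$. Then $\Gamma^\ad\lessapprox N^{-3}$ on all blocks, while $\Gamma^\non\gtrsim N^{-5/2}$ when $N_1=N_2$. Theorem~\ref{main} gives $R_m^\ad\lessapprox m^{-3}$ and $R_m^\non\gtrapprox m^{-5/2}$.

Next let $Sf=\int f(x,\cdot)\,dx\in L^\infty_t$. Then $Y(\rho)\lessapprox(1+\sqrt{\rho N_2})/N_2$, so $\Gamma^\ad\lessapprox w\max\{N_2^{-1/2},N_1/N_2\}$. A single constant row gives $\Gamma^\dt\gtrsim wN_1$. Choose $w=\min\{N_1^{-2}N_2^{-4},N_1^{-6}N_2^{-2}\}$. Then $\Gamma^\ad\lessapprox N^{-11/3}$ on all blocks, while $\Gamma^\dt\gtrsim N^{-3}$ when $N_2=N_1^2$. Hence $R_m^\ad\lessapprox m^{-11/3}$ and $R_m^\dt\gtrapprox m^{-3}$.
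\end{proof}

\subsection{Optimal recovery of $u$}
Now let $S$ be the solution operator of \eqref{heat}, with values in $\HH=L^2(0,1;H^1(\Omega))$. Set
\[
\alpha=\Big(\frac1q-\frac12\Big)_+,\qquad\gamma=\frac12-\frac1p .
\]

\begin{theorem}\label{heatthm}
Let $d\ge2$, $2\le p\le\infty$, $1\le q\le\infty$, $s>d/2$ and $\theta>1/q$. Then $m^{-\mu^\star}\lesssim R_m^\star\lessapprox m^{-\mu^\star}$, where
\begin{align*}
\mu^\dt&=\min\Big\{\theta,\ \frac sd\Big\},\\
\mu^\non&=\min\Big\{\theta+\frac12-\alpha,\ \frac{s+1}d,\ \frac{2\theta+s+1-2\alpha}{d+2}\Big\},\\
\mu^\ad&=\min\Big\{\theta+\frac12-\alpha,\ \frac{s+1}d,\ \frac{2\theta+s+1-(2\alpha-d\gamma)_+}{d+2}\Big\}.
\end{align*}
If $d\ge3$ and exactly one term attains the minimum, then $R_m^\star\asymp m^{-\mu^\star}$. The adaptive upper bound is attained with two rounds of sampling.
\end{theorem}

In a Hilbert space we can replace Lemma~\ref{learn} by an explicit rule. It uses Neyman's allocation \cite{Ney} with row norms estimated from a pilot sample, an idea we take from Heinrich \cite{H1,H2}. Fix $0<\lambda<1$.
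\begin{enumerate}
\item Read a $\lambda$-sample of the entries. Let $a_I^2$ be $\lambda^{-1}$ times the sum of the squares read in row $I$. Let $\bar a$ be the mean of the numbers $a_I\ge0$.
\item Read a fresh $\lambda_I$-sample of each row $I$, where $\lambda_I=\min\{1,\lambda(1+a_I/\bar a)\}$ and $0/0=0$. Let $\hat c$ equal $c/\lambda_I$ on this sample and zero elsewhere.
\end{enumerate}
The rule reads at most $3\lambda N$ entries on average. It does not use $p$ or $q$.

\begin{lemma}\label{tworound}
Let $T$ take values in a Hilbert space, let $z=\max_i\|Te_i\|$, and let $p\ge2$. Then
\[
\big(\E\|T(c-\hat c)\|^2\big)^{1/2}\lesssim z\Big((\lambda N_1)^{-1/2}\|c\|_{1,2}+\lambda^{-1+1/p}\|c\|_{2,p}\Big).
\]
\end{lemma}

\begin{proof}
Put $b_I=\|c_I\|_{\ell_2}$. Given the first round, the errors of the entries are independent and centered. So the mean square error is at most $z^2\sum_{\lambda_I<1}b_I^2/\lambda_I$. A row with $a_I\ge b_I/2$ contributes at most $2b_I\bar a/\lambda$ to this sum. Since $\E a_I\le b_I$, these rows contribute at most $2(\lambda N_1)^{-1}\|c\|_{1,2}^2$ in expectation.

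Every other row contributes at most $b_I^2/\lambda$. It remains to show that
\[
b_I^2\Pr(a_I<b_I/2)\le16v_I,\qquad v_I:=\lambda^{2/p-1}\|c_I\|_{\ell_p}^2 .
\]
We may assume $b_I^2>2v_I$. The entries of modulus greater than $\lambda^{1/p}\|c_I\|_{\ell_p}$ have squares summing to at most $v_I$. The other entries contribute to $a_I^2$ a random variable with mean at least $b_I^2/2$ and variance at most $v_Ib_I^2$. Chebyshev's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{heatthm}]
For a block $(j,k)$, write $\tau=2^{-j}$ and $h=2^{-k}$. Define
\begin{gather*}
\eta=\tau^{1/2}h^{d/2}\min\{\tau^{1/2},h\},\\
G_0=\tau^\theta h^s,\qquad G_1=G_0\min\{\tau^{1/2},h\},\qquad G_2=G_1\tau^{-\alpha}h^{d\gamma},\qquad G_3=G_1\tau^{-\alpha}.
\end{gather*}
Let $\ell=j+dk$, so that $N\asymp2^\ell$. Each $\log G_\nu$ is linear in $(j,k)$ on the sectors $j\le2k$ and $j\ge2k$. Its slowest decay in $\ell$ therefore occurs on one of the rays $k=0$, $j=0$, $j=2k$. Evaluating on these rays shows that $\mu^\dt$, $\mu^\non$ and $\mu^\ad$ are the slowest decay exponents of $G_0$, $G_3$ and $\max\{G_1,G_2\}$, respectively.

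\textbf{Proof of upper bounds.}
The energy inequality gives
\[
\|Sf\|_\HH\lesssim\min\{\|f\|_{L^1(L^2)},\|f\|_{L^2(H^{-1})}\}.
\]
For $d\ge3$, the embedding $L^{2d/(d+2)}\subset H^{-1}$ then yields $\|S\phi_{\beta,i}\|_\HH\lesssim\eta$. For $d=2$ the same holds with an extra factor $k+2$, by the embedding of $L^{1+1/(k+2)}$.

Let $f\in\F$ and give the block a budget $n$. If $n\ge N$, read it completely. Otherwise let $\lambda=n/N$. We have $\|c_\beta(f)\|_{q,p}\lesssim\tau^{\theta-1/q}h^{s-d/p}$. H\"older's inequality bounds the expected error of the block by a constant times
\begin{equation}\label{blocks}
\begin{cases}
G_0&\text{if the block is discarded},\\
\lambda^{-1/2}G_3&\text{for a reweighted $\lambda$-sample},\\
\lambda^{-1/2}G_1+\lambda^{-1+1/p}G_2&\text{for the two-round rule, if }q\le2 ,
\end{cases}
\end{equation}
again with the factor $k+2$ if $d=2$. The second line uses the variance bound $z^2\lambda^{-1}\|c\|_{2,2}^2$. If $q\ge2$, then $\mu^\ad=\mu^\non$ and the second line suffices.

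Each term in \eqref{blocks} has the form $(N/n)^\kappa G$. The hypotheses $s>d/2$ and $\theta>1/q$ imply that the decay exponents of $G$ on all three rays exceed $\kappa$. Thus $G\le2^{-\mu'\ell}$ for some $\mu'$ with $\mu'\ge\mu^\star$ and $\mu'>\kappa$. Put $\ell_0=\log_2m$, fix a small $\delta>0$, and choose
\[
n_\beta=m\,2^{-\delta|\ell-\ell_0|}/(\ell+1).
\]
The budgets sum to $O(m)$. Only blocks with $\ell\ge\ell_0-C\log\ell_0$ are not read completely, and their errors sum to $\lessapprox m^{-\mu^\star}$.

Suppose that $d\ge3$ and that a single ray attains the minimum. Let $\Delta$ be the distance of $(j,k)$ from that ray. We can then choose $\mu'$ as above so that $G\lesssim2^{-\mu'\ell-c\Delta}$ with $c>0$. Take $n_\beta=m2^{-\delta(|\ell-\ell_0|+\Delta)}$, which again sums to $O(m)$. Each error term is at most a constant times
\[
m^{-\mu'}\,2^{(\mu'-\kappa)(\ell_0-\ell)+\delta|\ell-\ell_0|-(c-\delta)\Delta}.
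\]
If $\ell<\ell_0$, it occurs only when $\delta\Delta\ge(1-\delta)(\ell_0-\ell)-C$. For small $\delta$, these terms sum to $O(m^{-\mu'})$.

\textbf{Proof of lower bounds.}
Choose a block at bounded distance from any one of the three rays, with $j$ and $k$ above a large constant and $C_1m\le N\le C_2m$, where $C_1$ is large. We use only the splines supported in $[1/4,3/4]^{d+1}$. They fill a fixed fraction of the rows and of the columns.

We first show that each of them satisfies $\|S\phi_{\beta,i}\|_\HH\gtrsim\eta$. Let $\tau'=\max\{\tau,h^2\}$, and let $\chi(t)$ be a cutoff at scale $\tau'$ that equals one on the time support of the spline. Let $\zeta(x)$ be $x_1-x_1^0$ times a cutoff at scale $h$, where $x^0$ lies in the space support and the cutoff equals one on that support. Testing the equation for $u=S\phi_{\beta,i}$ with $\chi\,\partial_1\zeta$ gives
\[
\tau h^d=\int_{\Omega_T}\big(\chi'\zeta\,\partial_1u+\chi\,\nabla\partial_1\zeta\cdot\nabla u\big)\lesssim(\tau')^{1/2}h^{d/2-1}\|u\|_\HH ,
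\]
which is the claim.

By Lemma~\ref{spline}(i), a method reads on average only a small fraction of these coefficients. Consider a source with coefficients of modulus $a$ and random signs on a set $R$. Inequality \eqref{unread} does not need invariance, and $\HH$ is a Hilbert space. So the average error is $\gtrsim a\eta\,\E|R\cap U|^{1/2}$. The following three sources have bounded norm in $\B$.
\begin{itemize}
\item Let $R$ consist of all entries, with $a=G_0$. Most entries stay unread, so every method has error $\gtrsim G_1$.
\item Let $q\le2$, and let $R$ be one uniformly random entry, with $a=G_0\tau^{-1/q}h^{-d/p}$. The run agrees with the run on zero until that entry is read. It therefore stays unread with probability at least $1/2$, and every method has error $\gtrsim G_2$.
\item Let $q\le2$, and let $R$ be one uniformly random row, with $a=G_0\tau^{-1/q}$. A nonadaptive method reads on average only a small fraction of that row. Its error is $\gtrsim G_3$.
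\end{itemize}
For $q\ge2$ we have $G_2\le G_1=G_3$, so the first source suffices.

For a deterministic method, take $f=\pm G_0\sum_{i\in U}\phi_{\beta,i}$, with $U$ from the run on zero. Testing the equation with a fixed cutoff gives $\|Sf\|_\HH\gtrsim|\int f|\gtrsim G_0$. Choosing the worst ray in each case completes the proof.
\end{proof}

\subsection{Concluding remarks on recovery rates}
In the range of Theorem~\ref{heatthm}, adaptivity improves the exponent if and only if
\[
q<2<p\qquad\text{and}\qquad\frac sd<\theta+1-\frac1q<\frac sd+\frac12+\frac1d .
\]
The responsible sources are short bursts in time that are spread out in space and oscillate at the parabolic scale $h=\sqrt\tau$. A few values locate such a burst, but many are needed to resolve it.

The norm matters. Let $V=\HH\cap H^1(0,1;H^{-1}(\Omega))$, the space used in \cite{MK}. Then $\|Sf\|_V\asymp\|f\|_{L^2(H^{-1})}$, so $\min\{\tau^{1/2},h\}$ is replaced by $h$ in $\eta$ and $G_1$. For $q\le2$, the same proof gives the exponent $\min\{\theta-\alpha,(s+1)/d\}$ for both types of randomized method.

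The exponent $\mu^\dt$ is the usual sparse grid exponent and is included for comparison. We have not used the product rates for tensor grids stated in \cite{MK}. They cannot hold as upper bounds, because a time-independent source that vanishes at the spatial nodes is invisible however many time levels are added.

\section{Loss functions under control}\label{s5}
Keep the hypotheses of Theorem~\ref{heatthm}. Let $\mathcal A_mf$ be the random spline produced by the adaptive method in its proof. For $v\in V$, define the training loss
\[
\mathcal L^*(v)=\|\mathcal A_mf+\Delta v-v_t\|_{L^2(H^{-1})}+\|v\|_{H^{1/2,1/4}(\Sigma)}+\|v(\cdot,0)\|_{L^2(\Omega)} .
\]
It involves $f$ only through the sampled values. The rule can also be applied directly to the residual $\varrho(v)=f+\Delta v-v_t$, which gives
\[
\mathcal L^\#(v)=\|S\mathcal A_m\varrho(v)\|_\HH .
\]
Once the points and weights are drawn, the square of $\mathcal L^\#$ is a quadratic form in the sampled residuals.

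\begin{theorem}
Let $f\in\F$.
\begin{enumerate}
\item[(i)] There is a random variable $\mathcal E_m$ with $\E\mathcal E_m\lessapprox m^{-\mu^\ad}$ such that, simultaneously for all $v\in V$,
\[
\|u-v\|_\HH\le C\mathcal L^*(v)+\mathcal E_m .
\]
Moreover, $\min_V\mathcal L^*=0$.
\item[(ii)] Suppose that $v\in V$ is chosen before sampling, has zero boundary and initial values, and satisfies $\varrho(v)\in\B$. Then
\[
\E\big|\mathcal L^\#(v)-\|u-v\|_\HH\big|\lessapprox\|\varrho(v)\|_\B\,m^{-\mu^\ad}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\hat u=S\mathcal A_mf$ and $\mathcal E_m=\|u-\hat u\|_\HH$. Then $\mathcal L^*(\hat u)=0$. Apply the classical estimate \cite{LM,Cos}
\[
\|w\|_V\lesssim\|w_t-\Delta w\|_{L^2(H^{-1})}+\|w\|_{H^{1/2,1/4}(\Sigma)}+\|w(\cdot,0)\|_{L^2(\Omega)}
\]
to $w=\hat u-v$. Theorem~\ref{heatthm} and the triangle inequality give (i). In (ii) we have $u-v=S\varrho(v)$. The sampling rule commutes with multiplication by scalars, so its error bound applies to $\varrho(v)$.
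\end{proof}

\section{Conclusion}\label{s6}
For translation invariant linear problems on mixed Besov classes, the response to sparse white noise determines every adaptive randomized rate $m^{-\mu}$ with $\mu\ge1$. The largest gains over nonadaptive and deterministic sampling are $m^{1/2}$ and $m^{2/3}$. For the heat equation, one round of reallocation among time slabs can improve on every nonadaptive choice of points by a power of $m$.

Some questions remain. The general principle does not cover slower rates, and we have not optimized its logarithmic factors. The procedure of Lemma~\ref{learn} comes from a minimax argument, so we bound its number of samples but not its running time. The numerical minimization of $\mathcal L^*$ over neural networks is not analyzed here.

\appendix
\section{Projection onto linear functions of the noise}
We adapt the well-known polynomial proof of Pisier's $K$-convexity estimate to sparse noise. Part (a) of Lemma~\ref{pisier} is then the analogue of the estimate of Figiel, Tomczak-Jaegermann and Pisier for Gaussian vectors \cite{FT,Pis}.

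Write $\xi=\xi^\rho$. Let $F$ be a function of $\xi$ with values in a normed space $W$ of dimension at most $N$. Define
\[
\mathcal PF=\rho^{-1}\sum_i\xi_i\,\E[\xi_iF].
\]
We claim that, uniformly in $\rho$,
\begin{equation}\label{K}
\|\mathcal PF\|_{L^2(W)}\le K\|F\|_{L^2(W)},\qquad K=8\lceil\log_2N\rceil^2 .
\end{equation}
Let $P_k$ be the orthogonal projection onto the terms of order $k$ in the Hoeffding decomposition. By John's theorem, its norm on $L^2(W)$ is at most $\sqrt N$. For $0\le t\le1$, the operator $\sum_kt^kP_k$ averages over independent resampling of each coordinate with probability $1-t$. It is therefore a contraction on $L^2(W)$.

Let $k_0=\lceil\log_2N\rceil$. On $[0,1/2]$, the polynomial $\sum_{k\le k_0}t^kP_k$ has norm at most $1+\sqrt N\,2^{-k_0}\le2$. Markov's inequality for the derivative of a polynomial, applied after composing with a linear functional, gives $\|P_1\|\le8k_0^2$. Since $\mathcal PF$ is the odd part of $P_1F$, this proves \eqref{K}. For seminorms we pass to the quotient space.

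\begin{proof}[Proof of Lemma~\ref{pisier}]
\textbf{Case (a):} Choose $F$ with $\|F\|_{L^2(W^*)}\le1$ and $\E\langle F,\xi\rangle=W(\rho)$. Average $g^{-1}F(g\xi)$ over the group generated by $\mathbb G$ and the sign changes. This preserves both properties and makes $F$ equivariant. The matrix of the linear map $\mathcal PF$ then commutes with all sign changes and with $\mathbb G$. Hence $\mathcal PF=a\xi$ for a scalar $a$, and
\[
a\rho N=\E\langle\mathcal PF,\xi\rangle=\E\langle F,\xi\rangle=W(\rho).
\]
By \eqref{K}, $aW^*(\rho)\le K$, as required.

\textbf{Case (b):} Realize $P$ as the support of sparse noise $\xi$ of density $\lambda$ on $A$. Put $F=\sum_{i\in H}\xi_ie_i$. The signs are independent of $P$, so
\[
\mathcal PF=\sum_{i\in A}\Pr(i\in H\mid i\in P)\,\xi_ie_i .
\]
The lattice property gives $\|\mathcal PF\|_Y\ge\frac14\|\one_{G\cap P}\|_Y$ and $\|F\|_Y=\|\one_H\|_Y$. Now apply \eqref{K}.
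\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bak} N. S. Bakhvalov, On the optimality of linear methods for operator approximation in convex classes of functions, USSR Comput. Math. Math. Phys. 11 (1971).
\bibitem{BDPS} A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, Convergence and error control of consistent PINNs for elliptic PDEs, arXiv:2406.09217.
\bibitem{Cos} M. Costabel, Boundary integral operators for the heat equation, Integral Equations Operator Theory 13 (1990).
\bibitem{DP} R. DeVore and V. Popov, Interpolation of Besov spaces, Trans. Amer. Math. Soc. 305 (1988).
\bibitem{Dung} D. D\~ung, B-spline quasi-interpolant representations and sampling recovery of functions with mixed smoothness, J. Complexity 27 (2011).
\bibitem{FT} T. Figiel and N. Tomczak-Jaegermann, Projections onto Hilbertian subspaces of Banach spaces, Israel J. Math. 33 (1979).
\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, Ann. of Math. 194 (2021).
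\bibitem{GM} S. Gal and C. A. Micchelli, Optimal sequential and non-sequential procedures for evaluating a functional, Appl. Anal. 10 (1980).
\bibitem{H06} S. Heinrich, The randomized information complexity of elliptic PDE, J. Complexity 22 (2006).
\bibitem{H09} S. Heinrich, Randomized approximation of Sobolev embeddings, III, J. Complexity 25 (2009).
\bibitem{H1} S. Heinrich, Randomized complexity of parametric integration and the role of adaption I, II, J. Complexity 81, 82 (2024).
\bibitem{H2} S. Heinrich, Randomized complexity of mean computation and the adaption problem, J. Complexity 85 (2024).
\bibitem{H3} S. Heinrich, Randomized complexity of vector-valued approximation, in Monte Carlo and Quasi-Monte Carlo Methods 2022, Springer, 2024.
\bibitem{KNU} D. Krieg, E. Novak and M. Ullrich, On the power of adaption and randomization, Forum Math. Sigma 13 (2025).
\bibitem{KW} R. J. Kunsch and M. Wnuk, Uniform approximation of vectors using adaptive randomized information, preprint, 2024.
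\bibitem{LM} J.-L. Lions and E. Magenes, Non-Homogeneous Boundary Value Problems and Applications II, Springer, 1972.
\bibitem{MK} S. Mishra and A. Khan, A priori error analysis of consistent PINNs for parabolic PDEs, arXiv:2506.17614.
\bibitem{Ney} J. Neyman, On the two different aspects of the representative method, J. Roy. Statist. Soc. 97 (1934).
\bibitem{Nov} E. Novak, On the power of adaption, J. Complexity 12 (1996).
\bibitem{Pis} G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA, 2012.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).
\bibitem{SS} A. Singh and D. J. Silvester, DAS-PINNs for high-dimensional partial differential equations: extending deep adaptive sampling to spacetime domains, arXiv:2606.06314.
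\bibitem{Wu} C. Wu, M. Zhu, Q. Tan, Y. Kartha and L. Lu, A comprehensive study of non-adaptive and residual-based adaptive sampling for physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 403 (2023).
\bibitem{ZCT} Z. Zhou, X. Chen and S. Teng, Energy-guided learning for heat equation with noisy source: optimal estimation and generalization bounds, arXiv:2610.15111.
\end{thebibliography}
\end{document}
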